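\documentclass[]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Sharp Lower Bound on the Correlation of Reconstruction Error and Distance Shrinkage under Principal Component Analysis (PCA)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ibraheem observed in experiments that the sum of the eigenvalues discarded by PCA is strongly correlated with the shrinkage in pair-wise distances. I ask how weak this correlation can be, when the shrinkage is averaged over pairs and the number of retained components runs through an interval. The answers are as follows. 1). For Gaussian and all other elliptical data, in any dimension and with any spectrum, the Pearson correlation is at least $2\sqrt6/5=0.9797\ldots$, provided at least two components are always retained. This constant is the best possible. 2). The proviso is necessary. If the interval starts at one component, the correlation can fall below $2\sqrt6/5$, although it stays above $0.97$. If it starts at zero, the correlation can be arbitrarily small. 3). For log-concave data, with at least one component retained, the correlation exceeds a positive universal constant. 4). For arbitrary data and $N$ truncation levels, the infimum is $1/(N-1)$. However, the sharp bound $2\sqrt6/5$ holds for every data set if distances are averaged in the root mean square sense and at least one component is retained. The main tool is a covariance version of an inequality of P\'olya.
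\end{abstract}

\section{Introduction: A review of reconstruction error and shrinkage}

This section fixes the notation, poses the question and recalls earlier work. Let $\mathbf{x}$ be a random vector in $\mathbb{R}^n$ whose covariance matrix $C_x$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. A finite data set is the case where $\mathbf{x}$ is drawn uniformly from a list. Let the rows of $\hat Q_m^t$ be the first $m$ members of a corresponding orthonormal eigenbasis, and let $\mathbf{x}'$ be an independent copy of $\mathbf{x}$. The retained variance and the mean retained distance are
\[
V_m=\lambda_1+\dots+\lambda_m,\qquad D_m=\E\,|\hat Q_m^t(\mathbf{x}-\mathbf{x}')|,
\]
with $V_0=D_0=0$. The mean square reconstruction error and the mean shrinkage in pair-wise distance are then
\[
\hat e_m=V_n-V_m,\qquad \bar d_m=D_n-D_m .
\]

Ibraheem \cite{ibr} bounded the shrinkage of a pair by the reconstruction errors of its two points. He also reported that, on data from the UCI repository, $\hat e_m$ appears to be strongly correlated with the shrinkages. His paper does not give the experimental protocol. Since $\hat e_m$ is the same for all pairs, I average over pairs and let $m$ vary. For $0\le a<b\le n$, define
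\[
\rho_{a,b}=\text{the Pearson correlation of the points }(\hat e_m,\bar d_m),\quad m=a,\dots,b .
\]
I always assume $\lambda_{a+1}>0$, so that neither sequence is constant. Equivalently, $\rho_{a,b}$ is the correlation of $V_m$ with $D_m$. The question is: \emph{how small can $\rho_{a,b}$ be?} In other words, was the observation a property of those particular spectra, or was it forced?

I know of no earlier treatment of this question. The closest estimate is due to Tepper, Teofili and Veasey \cite{ttv}. For unit vectors and a fixed $m$, they compare the mean retained norm with the square root of the retained energy, up to a data-dependent remainder. Lai and Lijffijt \cite{ll} for PCA, and Sao \cite{sao} for random projections, study a different correlation: that of original with projected distances, across pairs, at a fixed $m$.

On the analytic side, the closest result is P\'olya's inequality \cite{ps}. A special case says that if $v$ has a nondecreasing density on $[0,1]$, then
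\begin{equation}\label{polya}
(\E\, v^{3/2})^2\ \ge\ \tfrac{24}{25}\;\E\, v\;\E\, v^2 .
\end{equation}
Generalizations, including discrete ones, are in \cite{vps,ppv}. The constant $24/25$ is the square of the one obtained below. But \eqref{polya} bounds an uncentred cosine, and centring can shrink a cosine greatly. Moreover, $D_m$ is not a multiple of $\sqrt{V_m}$; even for Gaussian data it need not be a concave function of $V_m$. The next section deals with both difficulties.

For sequences $g,h$ indexed by $1,\dots,N$, write $\bar g_p$ for the mean of the first $p$ terms, and put
\[
C_p(g,h)=\sum_{i\le p}(g_i-\bar g_p)(h_i-\bar h_p),\qquad \|g\|=C_N(g,g)^{1/2}.
\]
I use the standard updating formulas
\begin{equation}\label{update}
\begin{gathered}
C_{p+1}(g,h)-C_p(g,h)=\frac p{p+1}(g_{p+1}-\bar g_p)(h_{p+1}-\bar h_p),\\
g_{p+1}-\bar g_p=\frac1p\sum_{i\le p}i\,(g_{i+1}-g_i).
\end{gathered}
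\end{equation}

\section{Correlation with a concave sequence: two theorems and their proofs}

PCA sorts its eigenvalues, so the sequence $V_m$ is concave. The first theorem says that a concave sequence $v$ is highly correlated with any sequence $f$ whose slope against $v$ neither rises much nor falls quickly. The slope may be non-monotone, and its total fall may be arbitrarily large.

\begin{thm}\label{seq}
Let $N\ge2$, and let $v_1<\dots<v_N$ and $f_1<\dots<f_N$. Suppose that $\ell_i=v_{i+1}-v_i$ is nonincreasing, and put $\sigma_i=(f_{i+1}-f_i)/\ell_i$. Let $0<\theta\le1$ and $K=3/(1+\theta)$. Suppose that, for all $1\le i<k\le N-1$,
\begin{gather}
\sigma_k\le K\sigma_i,\label{rise}\\
2(i\ell_i+v_k-v_i)\,\sigma_k-2i\ell_i\,\sigma_i\ \ge\ \theta\,(f_k-f_i).\label{fall}
\end{gather}
Then the Pearson correlation of $v$ and $f$ is at least $2\sqrt K/(1+K)$. This equals $2\sqrt6/5$ for $\theta=1$, and $6\sqrt{22}/29$ for $\theta=5/6$.
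\end{thm}

\begin{proof}[\textbf{Proof}]
It suffices to find $\kappa>0$ with
\begin{equation}\label{goal}
C_N(f-\kappa v,\;K\kappa v-f)\ge0 .
\end{equation}
Indeed, as in the argument of Diaz and Metcalf \cite{dm}, this gives
\[
(1+K)\kappa\, C_N(v,f)\ge\|f\|^2+K\kappa^2\|v\|^2\ge2\sqrt K\,\kappa\,\|f\|\,\|v\| .
\]

\emph{Step 1: the choice of $\kappa$.} For $1\le p\le N-1$, let
\[
\kappa_p=\sum_{i\le p}i\ell_i\sigma_i\Big/\sum_{i\le p}i\ell_i ,
\]
and let $\kappa=\kappa_q$ be the least of these numbers. Put
\[
A=f-\kappa v+\text{const},\qquad T=3\kappa v-(1+\theta)f=(1+\theta)(K\kappa v-f),
\]
with the constant chosen so that $A_{q+1}=0$.

For $k>q$, condition \eqref{rise} gives $\sigma_k\le K\min_{i\le q}\sigma_i\le K\kappa$. Hence $\kappa\le\kappa_p\le K\kappa$ for $p>q$. By \eqref{update}, $A_{p+1}-\bar A_p$ has the sign of $\kappa_p-\kappa$, and $T_{p+1}-\bar T_p$ has the sign of $K\kappa-\kappa_p$. Therefore $C_N(A,T)\ge C_{q+1}(A,T)$. The same signs show that the running means of $A$ satisfy
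\begin{equation}\label{means}
A_1=\bar A_1\le\bar A_2\le\dots\le\bar A_q=A_{q+1}=0 .
\end{equation}
So $C_{q+1}(A,T)=\sum_{k\le q}A_kT_k$, and we must show that this sum is nonnegative.

\emph{Step 2: summation by parts.} Let $B$ be either of the sequences $\max(A,0)$ and $\min(A,0)$. Then $B_kA_k=B_k^2$, and convexity gives $2B_k(A_{k+1}-A_k)\le B_{k+1}^2-B_k^2$. Suppose that $B_{r'+1}=0$, and that numbers $\tau_r,\dots,\tau_{r'}$ satisfy $\tau_r\ge1$ and $\tau_{k+1}\ge\tau_k+1$. Then
\begin{equation}\label{parts}
\sum_{k=r}^{r'}B_k\big[A_k+2\tau_k(A_{k+1}-A_k)\big]
\le\sum_{k=r}^{r'}\big[\tau_kB_{k+1}^2-(\tau_k-1)B_k^2\big]\le0 .
\end{equation}
For $i\le k\le q$, define
\[
\tau_{ik}=\frac{i\ell_i+v_k-v_i}{\ell_k},\qquad g_{ik}=T_k+A_k+2\tau_{ik}(A_{k+1}-A_k).
\]
We have $\tau_{ii}=i$ and $\tau_{i,k+1}=(\tau_{ik}+1)\ell_k/\ell_{k+1}\ge\tau_{ik}+1$. Also,
\[
g_{ik}=2(i\ell_i+v_k-v_i)\sigma_k-\theta f_k+2\kappa(v_i-i\ell_i)+\text{const},
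\]
so \eqref{fall} says exactly that $g_{ik}\ge g_{ii}$.

\emph{Step 3: comparison with a monotone sequence.} Put
\[
c_k=\max\{g_{ii}:\ i\le k,\ A_i\le0\}.
\]
This is defined because $A_1\le0$, and it is nondecreasing in $k$. Apply \eqref{parts} on $\{1,\dots,q\}$, with $B=\min(A,0)$ and $\tau_k=k$. Summing over the $k\le q$ with $A_k\le0$, we get
\[
\sum A_kT_k\ge\sum A_kg_{kk}\ge\sum A_kc_k .
\]
Next, let $R\subset\{1,\dots,q\}$ be a maximal run of consecutive indices on which $A>0$. There is an index $i$ preceding $R$ such that $c_k=g_{ii}$ throughout $R$. Applying \eqref{parts} on $R$, with $B=\max(A,0)$ and $\tau_k=\tau_{ik}$, we get
\[
\sum_{k\in R}A_kT_k\ge\sum_{k\in R}A_kg_{ik}\ge\sum_{k\in R}A_kc_k .
\]
Adding these inequalities and using \eqref{means} yields
\[
\sum_{k\le q}A_kT_k\ge\sum_{k\le q}A_kc_k=-\sum_{k<q}k\bar A_k\,(c_{k+1}-c_k)\ge0 .
\]
This proves \eqref{goal}.
\end{proof}

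The first application needs no assumption on the data. The root mean square pair-wise distance after truncation is $\sqrt{2V_m}$, so it has shrunk by $\sqrt{2V_n}-\sqrt{2V_m}$.

\begin{thm}\label{rms}
For every $\mathbf{x}$ and all $1\le a<b\le n$, the correlation over $m=a,\dots,b$ between $\hat e_m$ and the shrinkage in root mean square pair-wise distance is at least $2\sqrt6/5$. For each $a$, no larger constant works for all $b$ and $n$.
\end{thm}

\begin{proof}[\textbf{Proof}]
By continuity, assume that all eigenvalues are positive. Apply Theorem \ref{seq} with $v_i=V_{a+i-1}$, $f_i=\sqrt{v_i}$ and $\theta=1$. The slopes decrease, so \eqref{rise} holds. Since $a\ge1$, we have $i\ell_i\le v_i$, and so the left side of \eqref{fall} is at least $2v_k\sigma_k-2v_i\sigma_i$. It remains to show that
\[
f_k-2v_k\sigma_k=y\,\frac{\sqrt{y^2+\ell}-y}{\sqrt{y^2+\ell}+y},\qquad y=\sqrt{v_k},\quad \ell=\ell_k,
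\]
is nonincreasing in $k$. The right side increases with $\ell$. Its logarithmic derivative in $y$ is $1/y-2/\sqrt{y^2+\ell}$, which is negative for $\ell\le y^2$. This proves the bound.

For sharpness, take equal eigenvalues and $b=n\to\infty$. The correlation tends to that of $U$ and $\sqrt U$, with $U$ uniform on $[0,1]$. Their covariance is $1/15$ and their variances are $1/12$ and $1/18$, which gives $2\sqrt6/5$.
\end{proof}

\section{Reconstruction error and mean shrinkage for elliptical data}

I now return to the mean shrinkage. Call $\mathbf{x}$ \emph{elliptical} if $\mathbf{x}=\overline{\mathbf{x}}+C_x^{1/2}\mathbf{u}$, where the law of $\mathbf{u}$ is invariant under orthogonal maps. This covers Gaussian laws, Student laws of finite variance, and uniform laws on ellipsoids. The following is the main result.

\begin{thm}\label{main}
Let $\mathbf{x}$ be elliptical. Then
\[
\rho_{a,b}\ge\frac{2\sqrt6}5=0.9797\ldots\quad\text{for }a\ge2,\qquad
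\rho_{1,b}\ge\frac{6\sqrt{22}}{29}=0.9704\ldots
\]
For each $a\ge2$, the infimum of $\rho_{a,b}$ over all $b$, $n$ and Gaussian $\mathbf{x}$ is exactly $2\sqrt6/5$.
\end{thm}

\begin{proof}[\textbf{Proof}]
The difference of two independent copies of $\mathbf{u}$ is again orthogonally invariant. So, after dropping a positive factor that does not depend on $m$, we may take
\begin{equation}\label{gauss}
D_m=\E\,(\lambda_1g_1^2+\dots+\lambda_mg_m^2)^{1/2},
\end{equation}
with independent standard normal $g_l$. When all $\lambda_l=1$, we have $\sqrt{m-1}\le D_m\le\sqrt m$, and sharpness follows as in Theorem \ref{rms}.

For the lower bounds, assume by continuity that all $\lambda_l>0$. We check \eqref{rise} and \eqref{fall} for $v_i=V_{a+i-1}$ and $f_i=D_{a+i-1}$, taking $\theta=1$ if $a\ge2$ and $\theta=5/6$ if $a=1$. Both conditions are unchanged when all eigenvalues are multiplied by the same number.

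\emph{Step 1: an integral representation.} On $t>0$, put
\[
d\nu=\frac{dt}{\sqrt{2\pi}\,t^{3/2}},\qquad u=\frac1{\sqrt{1+t}},\qquad u_l=\frac1{\sqrt{1+\lambda_lt}},\qquad L_m=\prod_{l\le m}u_l .
\]
Since $\sqrt x=\int(1-e^{-tx/2})\,d\nu$, we have
\begin{equation}\label{slope}
D_m=\int(1-L_m)\,d\nu,\qquad s_m:=\frac{D_m-D_{m-1}}{\lambda_m}=\int L_{m-1}\frac{1-u_m}{\lambda_m}\,d\nu .
\end{equation}
By concavity, $(1-(1+\lambda t)^{-1/2})/\lambda$ decreases in $\lambda$ and is at most $t/2$. The substitution $t=\tan^2\varphi$ gives $u=\cos\varphi$ and $t\,d\nu=\sqrt{2/\pi}\,u^{-2}d\varphi$.

Call a function $F$ \emph{descending} if $F\ge0$ on $(0,t_0)$ and $F\le0$ on $(t_0,\infty)$ for some $t_0\in(0,\infty]$. I use the usual single-crossing principle:
\begin{quote}
(S) If $F$ is descending, $\int F\,d\nu\ge0$, and $h\ge0$ is bounded and nonincreasing, then $\int hF\,d\nu\ge0$.
\end{quote}
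For finite $t_0$ this follows from $hF\ge h(t_0)F$, and otherwise it is trivial. If $M$ is any product of the $u_l$, possibly empty, then $M$ is convex with $M(0)=1$, so $(1-M)/t$ is nonincreasing. Thus, for $k\ge2$ and any polynomial $P$ such that $P(u)$ is descending, (S) gives
\begin{equation}\label{test}
\int_0^{\pi/2}u^{k-2}P(u)\,d\varphi\ge0\quad\Longrightarrow\quad\int u^k(1-M)P(u)\,d\nu\ge0 .
\end{equation}

\emph{Step 2: the slope cannot rise much.} Let $2\le j<m$, and scale so that $\lambda_j=1$. By \eqref{slope}, $s_m\le\frac12\int L_j\,t\,d\nu$ and $s_j=\int L_j\frac{u}{1+u}\,t\,d\nu$. Hence
\[
\tfrac32s_j-s_m\ \ge\ \int\frac{L_j}{u^2}\cdot u^2t\Big[\frac{3u}{2(1+u)}-\frac12\Big]d\nu .
\]
The factor $L_j/u^2$ is nonincreasing, because $\lambda_1,\lambda_2\ge1$. The bracket is descending, and its integral over $0<\varphi<\pi/2$ is $(\pi-3)/2>0$. By (S), $s_m\le\frac32s_j$. This proves \eqref{rise}.

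\emph{Step 3: reduction to equal leading eigenvalues.} In \eqref{fall}, put $j=a+i-1$ and $m=a+k-1$, and scale so that $\lambda_{j+1}=1$. We must show that
\[
W:=2\Big(i+\sum_l\lambda_l\Big)s_{m+1}-2i\,s_{j+1}-\theta(D_m-D_j)\ge0 .
\]
Here and below, $l$ runs over $j+1,\dots,m$. Put $M=\prod_lu_l$ and $S=\sum_l(1-u_l)$. Since $\lambda_{m+1}\le\lambda_l$, we have $\lambda_ls_{m+1}\ge\int L_m(1-u_l)\,d\nu$. In particular, $s_{m+1}\ge\int L_m(1-u)\,d\nu$. Using $L_m=L_jM$, we obtain
\[
W\ge\int L_j(1-M)\,\Phi\,d\nu,\qquad \Phi=\frac{2MS}{1-M}-2i(1-u)-\theta .
\]
Now $S\ge1-M$ and $S'=-\sum u_l'\le-M'/M$. So the logarithmic derivative of $MS/(1-M)$, which is $S'/S+M'/(M(1-M))$, is nonpositive. Thus $\Phi$ decreases from $2-\theta$, and is descending. Also $L_j/u^j$ is nonincreasing. By (S), it suffices to prove that
\[
J:=\int u^j(1-M)\,\Phi\,d\nu\ge0 .
\]

Integration by parts gives $\int H\,d\nu=\int2tH'\,d\nu$ for $H=u^j(1-M)$. Since $2tu_l'=-u_l(1-u_l^2)$, this reads
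\[
\int u^jM\sum_l(1-u_l^2)\,d\nu=\int u^j(1-M)\big[1+j(1-u^2)\big]d\nu .
\]
Substituting $2(1-x)=(1-x^2)+(1-x)^2$ in $J$, for $x=u_l$ and for $x=u$, we find
\begin{equation}\label{J}
\begin{gathered}
J=\int u^j\Big[M\sum_l(1-u_l)^2+(1-M)P(u)\Big]d\nu,\\
P(u)=1-\theta+(j-i)(1-u^2)-i(1-u)^2 .
\end{gathered}
\end{equation}

\emph{Step 4: a Wallis estimate.} Let $I_k=\int_0^{\pi/2}u^k\,d\varphi$, so that $kI_k=(k-1)I_{k-2}$. For $k\ge2$, put
\[
\gamma_k=\frac k{I_{k-2}}\int_0^{\pi/2}u^{k-2}(1-u)^2d\varphi=2k-1-2(k-1)\frac{I_{k-1}}{I_k}.
\]
The classical bound $I_{k-1}/I_k>1+\frac1{2k}$ gives
\begin{equation}\label{wallis}
\gamma_k<1/k .
\end{equation}
To verify that bound, note that $x_k=\frac{2k}{2k+1}\,I_{k-1}/I_k$ tends to $1$, while
\[
\frac{x_{k+2}}{x_k}=\frac{2k^3+9k^2+12k+4}{2k^3+9k^2+12k+5}<1 .
\]

\emph{Step 5: the case $a\ge2$.} Here $\theta=1$, $j\ge2$ and $i\le j-1$. Hence
\[
P(u)\ge(1-u^2)-(j-1)(1-u)^2=(1-u)(ju-j+2).
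\]
The right side is descending. Its integral against $u^{j-2}d\varphi$ is $I_{j-2}(1-(j-1)\gamma_j)/j$, which is positive by \eqref{wallis}. So $J\ge0$ by \eqref{test} and \eqref{J}. This proves the sharp bound.

\emph{Step 6: the case $a=1$.} Here $i=j$ and $P(u)=\frac16-j(1-u)^2$. For $j\ge5$ we have $\gamma_j<1/6$, by \eqref{wallis} and $\gamma_5=9-45\pi/16=0.1642\ldots$ So \eqref{test} again gives $J\ge0$.

For $1\le j\le4$, we also use the first term in \eqref{J}. Define
\begin{align*}
\eta_k&=\int(1-u^k)\,d\nu=\sqrt2\;\Gamma\big(\tfrac{k+1}2\big)\big/\Gamma\big(\tfrac k2\big),\\
\beta_k&=k\int u^k(1-u)^2d\nu=k(2\eta_{k+1}-\eta_k-\eta_{k+2}).
\end{align*}
Write $M=u\tilde M$, and keep only $l=j+1$ in the sum in \eqref{J}. Expanding with $1-M=(1-u)+u(1-\tilde M)$ gives
\[
J\ge\tfrac16(\eta_{j+1}-\eta_j)+\beta_{j+1}-\beta_j+\tfrac16\Delta-\Lambda,
\]
where
\[
\Delta=\int u^{j+1}(1-\tilde M)\,d\nu,\qquad \Lambda=(j+1)\int u^{j+1}(1-\tilde M)(1-u)^2d\nu .
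\]
Clearly $0\le\Lambda\le\beta_{j+1}$. Also $\Lambda\le\gamma_{j+1}\Delta$, by \eqref{test} applied to the polynomial $\gamma_{j+1}-(j+1)(1-u)^2$. Therefore
\begin{equation}\label{four}
J\ge\frac{\eta_{j+1}-\eta_j}6+\beta_{j+1}\min\Big(1,\frac1{6\gamma_{j+1}}\Big)-\beta_j .
\end{equation}
We have $\gamma_2=3-8/\pi$, $\gamma_3=5-3\pi/2$ and $\gamma_4=7-64/(3\pi)$. Evaluating the closed forms to four decimal places gives:
\[
\begin{array}{c|cccc|c}
j&\eta_{j+1}-\eta_j&\beta_j&\beta_{j+1}&\gamma_{j+1}&\text{right side of \eqref{four}}\\ \hline
1&0.4554&0.1130&0.1165&0.4535&>0.005\\
2&0.3425&0.1165&0.1094&0.2876&>0.003\\
3&0.2842&0.1094&0.1018&0.2094&>0.018\\
4&0.2477&0.1018&0.0950&0.1643&>0.034
\end{array}
\]
So $J\ge0$ in every case.
\end{proof}

Theorem \ref{main} has a practical reading. For elliptical data and $a\ge2$, a straight line in $\hat e_m$ explains at least $96\%$ of the variance of $\bar d_m$. This holds whether the spectrum is flat, spiked or rapidly decaying. A high correlation is therefore no evidence that the data have low-dimensional structure.

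\section{Two retained components versus fewer}

One might suspect that the condition $a\ge2$ comes only from the method of proof. The next theorem shows that it cannot be removed.

\begin{thm}\label{fewer}
There are Gaussian vectors with $\rho_{1,n}<2\sqrt6/5$. For every $\varepsilon>0$, there are Gaussian vectors with $\rho_{0,n}<\varepsilon$.
\end{thm}

\begin{proof}[\textbf{Proof}]
For the first assertion, we find a family of spectra whose limiting correlation is $2\sqrt6/5$, and then compute the first correction.

\emph{Step 1: the limit.} Fix a rational $Y\in(1,2)$, and put
\begin{gather*}
\alpha=1+Y,\qquad w=\frac{2Y-1}{(Y-1)^3(Y+1)}>1,\\
A=\alpha y-v-Y,\qquad B=2\alpha y-3v-Y .
\end{gather*}
For any joint law of $(v,y)$ with correlation $\rho$,
\begin{equation}\label{square}
\begin{split}
\Cov(A,B)&=2\alpha^2\Var y-5\alpha\Cov(v,y)+3\Var v\\
&=\big(\alpha\sqrt{2\Var y}-\sqrt{3\Var v}\,\big)^2+\alpha\sqrt{\Var y\,\Var v}\;(2\sqrt6-5\rho).
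\end{split}
\end{equation}
Let $\mu$ be the measure in $v$ with density $1$ on $[0,1]$ and $w$ on $[1,Y^2]$, and for the moment let $y=\sqrt v$. With $F(y)=y(y-1)(Y-y)$, we have $A=F/y$ and $B=F'$. Since
\[
\int_0^1F\,dy=-\frac{2Y-1}{12},\qquad\int_1^YF\,dy=\frac{(Y-1)^3(Y+1)}{12},
\]
our choice of $w$ makes $\int A\,d\mu=0$. Further,
\[
(A+B)\,dv=2\,d(yF),\qquad AB\,dv=d(F^2),\qquad v(3A+B)\,dv=2\,d(y^3F),
\]
and $F$ vanishes at $0$, $1$ and $Y$. So, under the normalized measure $\mu$, both $A$ and $B$ have mean zero, and $\Cov(A,B)=\Cov(v,3A+B)=0$. The last equation says that $5\alpha\Cov(v,y)=6\Var v$. Together with \eqref{square}, this gives
\begin{equation}\label{balance}
2\alpha^2\Var y=3\Var v .
\end{equation}

\emph{Step 2: the correction.} Take $p$ eigenvalues equal to $1$, followed by $pw(Y^2-1)$ eigenvalues equal to $1/w$. Let $p\to\infty$ through values for which the latter count is an integer. With $D_m$ as in \eqref{gauss}, put $v_m=V_m/p$ and $y_m=D_m/\sqrt p$, and let $A_m,B_m$ be the corresponding values of $A,B$.

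The variable $X=V_m^{-1}\sum_{l\le m}\lambda_l(g_l^2-1)$ has mean zero and variance $2V_m^{-2}\sum_{l\le m}\lambda_l^2$. Its third and fourth moments are $O(V_m^{-2})$. Since $\sqrt{1+x}=1+x/2-x^2/8+x^3/16+O(x^4)$ uniformly on $x\ge-1$, we get
\begin{equation}\label{expand}
y_m=\sqrt{v_m}-\frac{h(v_m)}{4p\,v_m^{3/2}}+O\big(p^{-1/2}V_m^{-3/2}\big),\qquad h(v)=\min\Big(v,\,1+\frac{v-1}w\Big).
\end{equation}
The remainders sum to $O(p^{-1/2})$. Also, $\sum_m|y_m-\sqrt{v_m}|=O(1)$ and $\sum_m|y_m-\sqrt{v_m}|^2=o(1)$. Hence the first and second empirical moments of $(v_m,y_m)$, $1\le m\le n$, are within $O(1/p)$ of those in Step 1. In particular, the means of $A_m$ and $B_m$ are $O(1/p)$. By \eqref{balance}, the square in \eqref{square} is $O(p^{-2})$.

For an absolutely continuous function $\psi$ on an interval, the sum over the right endpoints of a uniform grid of mesh $\delta$ is $\delta^{-1}\int\psi$, plus half the increment of $\psi$ over the interval, plus $o(1)$. Apply this on $[0,1]$ and on $[1,Y^2]$ to $\psi=AB$ with $y=\sqrt v$. Both integrals vanish, and $\psi(0)=Y^2$, $\psi(1)=\psi(Y^2)=0$. So $\sum_m\psi(v_m)\to-Y^2/2$. Since $\partial(AB)/\partial y=\alpha(2A+B)$, expansion \eqref{expand} now gives
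\[
\sum_mA_mB_m\ \longrightarrow\ c(Y):=-\frac{Y^2}2-\frac\alpha4\int(2A+B)\,\frac{h(v)}{v^{3/2}}\,d\mu .
\]
The Riemann sums converge here because the integrand is $O(v^{-1/2})$ near $0$. We have $h\,d\mu=(v+(w-1)\mathbf 1_{v>1})\,dv$ and $2A+B=4\alpha y-5y^2-3Y$. Integrating,
\[
c(Y)=\frac{Y^3(2-Y)}6-2(1+Y)(w-1)\big[(1+Y)\ln Y-2(Y-1)\big].
\]
At $Y=2$ we have $w=1$ and $dw/dY=-8/3$. Thus
\[
c(2)=0,\qquad c'(2)=48\ln2-\frac{100}3=-0.062\ldots<0 .
\]
Choose $Y$ slightly below $2$, so that $c(Y)>0$. The empirical covariance of $A$ and $B$ is then $(c(Y)+o(1))/n$, and $n$ is proportional to $p$. For large $p$ this exceeds the square in \eqref{square}, which forces $\rho_{1,n}<2\sqrt6/5$.

\emph{Step 3: starting at zero.} Fix $0<\delta<1$, and take $\lambda_1=1$ and $\lambda_2=\dots=\lambda_n=\delta n^{-3/2}$. For $2\le m\le n$, formula \eqref{slope} gives
\[
s_m\ge s_*:=\int u\,e^{-t/\sqrt n}\,\frac{1-u_2}{\lambda_2}\,d\nu .
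\]
As $n\to\infty$, the integrand tends to $ut/2$, whose integral is infinite. By Fatou's lemma, $s_*\to\infty$. So, over $m=0,\dots,n$,
\[
\|D\|^2\ge(\lambda_2s_*)^2\,\frac{n^3-n}{12}\longrightarrow\infty .
\]
On the other hand, $V=\mathbf 1_{m\ge1}+r$ with $\|r\|\le\delta$. We have $\|\mathbf 1_{m\ge1}\|\to1$, and $C_{n+1}(\mathbf 1_{m\ge1},D)$ equals the mean of $D$, which is at most $\sqrt2$. Hence $\limsup\rho_{0,n}\le\delta/(1-\delta)$, and $\delta$ was arbitrary.
\end{proof}

\section{Log-concave versus arbitrary data}

The last theorem shows how much the mean shrinkage depends on the shape of the distribution. A dimension-free bound survives for log-concave laws, such as uniform laws on convex bodies, but not for all data sets.

I use the following known facts. Affine images and convolutions of log-concave laws are log-concave. Moreover, there is a universal $c_0>0$ such that every log-concave density $\phi$ on $\mathbb{R}^d$, $d\le3$, with mean zero and identity covariance, satisfies
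\begin{equation}\label{envelope}
c_0\,\mathbf 1_{|x|\le c_0}\le\phi(x)\le c_0^{-1}e^{-c_0|x|}.
\end{equation}
See \cite{lv} for the lower bound and \cite{ks} for the upper bound.

\begin{thm}\label{general}
There is a universal $c>0$ such that $\rho_{a,b}\ge c$ for all log-concave $\mathbf{x}$ and all $1\le a<b\le n$. For arbitrary $\mathbf{x}$ and $0\le a<b\le n$, we have $\rho_{a,b}\ge1/(b-a)$, and finite data sets come arbitrarily close to this value.
\end{thm}

\begin{proof}[\textbf{Proof}]
Let $N=b-a+1$. Writing sequences as sums of step functions gives the discrete form of Hoeffding's covariance formula,
\begin{equation}\label{kernel}
\begin{gathered}
C_N(g,h)=\sum_{i,k=1}^{N-1}H_{ik}\,(g_{i+1}-g_i)(h_{k+1}-h_k),\\
H_{ik}=\frac{\min(i,k)\,(N-\max(i,k))}N>0 .
\end{gathered}
\end{equation}

Let $\mathbf{x}$ be log-concave. We claim that each increment $D_m-D_{m-1}$ lies between $c_1$ and $c_2$ times the corresponding increment of \eqref{gauss}, for universal $c_1,c_2>0$. By the positivity in \eqref{kernel} and Theorem \ref{main}, the claim gives $\rho_{a,b}\ge0.97\,c_1/c_2$.

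Both increments vanish if $\lambda_m=0$, so let $\lambda_m>0$. Write $\hat Q_m^t(\mathbf{x}-\mathbf{x}')=\sqrt2\,\Sigma\xi$, where $\Sigma=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_m})$. Then $\xi$ is log-concave, with mean zero and identity covariance. Rationalizing the difference of square roots shows that $D_m-D_{m-1}$ lies between $1/2$ and $1$ times $\sqrt2\,\lambda_m\E[\xi_m^2/|\Sigma\xi|]$. If $G$ is an independent $2$ by $m$ standard Gaussian matrix, then
\[
\E\,\frac{\xi_m^2}{|\Sigma\xi|}=\sqrt{\frac2\pi}\;\E_G\,\E_\xi\,\frac{\xi_m^2}{|G\Sigma\xi|}.
\]
For fixed $G$, the last integrand is nonnegative and homogeneous of degree one. It depends only on the orthogonal projection of $\xi$ onto a subspace of dimension at most three. By \eqref{envelope} and polar coordinates, its expectation is within universal factors of its average over the unit sphere of that subspace. The same is true when $\xi$ is standard Gaussian. Averaging over $G$ proves the claim.

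Now let $\mathbf{x}$ be arbitrary. For $i\le k$,
\[
\frac{H_{ik}}{\sqrt{H_{ii}H_{kk}}}=\sqrt{\frac{i(N-k)}{k(N-i)}}\ge\frac1{N-1},
\]
with equality at $i=1$, $k=N-1$. For nondecreasing $g$, the triangle inequality gives $\|g\|\le\sum_i\sqrt{H_{ii}}\,(g_{i+1}-g_i)$. So \eqref{kernel} yields $\rho_{a,b}\ge1/(N-1)$, an elementary bound that holds for any two nondecreasing sequences.

To approach it, fix $\lambda_1>\dots>\lambda_n>0$. Let $\mathbf{x}$ take each of the values $\pm\sqrt{\lambda_k/p_k}\,\mathbf{e}_k$ with probability $p_k/2$, where the $\mathbf{e}_k$ are the coordinate vectors, and let it be $\mathbf 0$ with the remaining probability $p_0$. For rational $p_k$ this is a finite data set, with repetitions, and $C_x=\operatorname{diag}(\lambda_k)$. We have
\[
2p_0\sqrt{p_k\lambda_k}\le D_k-D_{k-1}\le2\sqrt{p_k\lambda_k},
\]
where the lower bound counts only pairs containing $\mathbf 0$. Take $p_b=1/2$ and let the other $p_k$, $k\ge1$, tend to $0$. In the limit, $D$ has a single jump, at the last step of $a,\dots,b$. Now choose the spectrum so that $\lambda_{a+1}$ dominates all later eigenvalues. After rescaling, $V$ tends to a sequence with a single jump, at the first step. The correlation tends to $1/(N-1)$.
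\end{proof}

\section{Conclusion}

This work asked how weak the correlation observed in \cite{ibr} can be, and proved four things. 1). For elliptical data with at least two components retained, the sharp lower bound is $2\sqrt6/5$. 2). Starting from one component, the best constant lies in $[6\sqrt{22}/29,\;2\sqrt6/5)$; starting from none, it is zero. 3). Log-concave data obey a positive dimension-free bound from one component onwards. 4). Arbitrary data obey only the bound $1/(N-1)$ for the mean distance, but obey the bound $2\sqrt6/5$, from one component onwards, for the root mean square distance. I have not determined the best constant for elliptical data starting from one component, or the best constant for log-concave data.

\end{document}
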